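# Finite Memory in Opinion Formation Games with Random Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Friedkin–Johnsen opinion formation game in which every agent hears one anonymous random neighbor per round. Fictitious play converges in this game, but each agent must store a real number and the current time. We determine, up to a constant number of bits, how much memory the agents need when they are randomized finite-state machines.

We give a simple rule with $m+1$ states under which every agent's opinion is, at all times, at least as concentrated as the average of $m$ independent coin flips. This holds on every weighted directed network, however small the self-confidence of the agents. The steady-state mean squared error is therefore at most $1/(4m)$. The long-run regret per round is at most $1/m$, which is optimal in order. Among rules that do not know the network and must work from all initial states, none achieves the same worst-case mean squared error with one bit less, for large $m$.

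For expected maximum error $\varepsilon$ over $n$ agents, with $n$ large and $n^{-1/5}\le\varepsilon\le\varepsilon_0$, we show that $\Theta(\log n/\varepsilon^2)$ states are necessary and sufficient if fully stubborn agents with opinion 0 or 1 play their dominant strategy. This requirement has a price. Without it, $\Theta(1/\varepsilon)$ states are necessary and sufficient on connected undirected unweighted graphs, when agents know $n$, their degree and a positive lower bound on self-confidence.

## 1 Introduction

### 1.1 The Friedkin–Johnsen Model with Random Meetings

An instance $I=(P,s,\alpha)$ consists of $n$ agents, a row-stochastic matrix $P$, intrinsic opinions $s_i\in[0,1]$ and self-confidence coefficients $\alpha_i\in[0,1]$. In round $t$, agent $i$ expresses an opinion $x_i(t)\in[0,1]$. Independently of everything else, she meets agent $j$ with probability $P_{ij}$. She hears $y=x_j(t)$ without learning $j$, and pays $C_i^t(x_i(t))$, where

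$$C_i^t(x)=(1-\alpha_i)(x-y)^2+\alpha_i(x-s_i)^2 .$$

An unweighted graph corresponds to meeting a uniformly random neighbor.

Let $\rho=\min_i\alpha_i$. We allow $\rho=0$, provided that every agent has a path in $P$ to an agent with positive self-confidence. The game with expected costs then has a unique equilibrium $x^*$, the Friedkin–Johnsen (FJ) fixed point [FJ90, BKO11]:

$$x_i^*=\alpha_is_i+(1-\alpha_i)\sum_jP_{ij}x_j^*. \tag{1}$$

Fotakis, Kandiros, Kontonis and Skoulakis [FKKS18] introduced this game on unweighted graphs. They asked for dynamics that are simple, reach $x^*$, and are acceptable to selfish agents. They proved that fictitious play has logarithmic regret and, for $\rho>0$, expected error $O(\sqrt{\log n}\,\log^2t/t^{\min(1/2,\rho)})$. They also related the game to estimating the bias of a coin, and used this to argue that rationality has a price.

### 1.2 Agents with Finite Memory

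We measure the simplicity of a rule by its number of states.

**Definition 1.** An *$S$-state rule* assigns to each agent, as a function of $(\alpha_i,s_i)$, a machine with $S$ states. The machine has an initial state, an expressed opinion for each state, and a stochastic transition matrix $Q_y$ for each opinion $y$ that she may hear. It has no access to the round number. In a *graph aware* rule the machine may also depend on $n$, on the agent's degree and on a given lower bound for $\rho$.

The memory of a rule is $\log_2S$ bits. We use two measures of steady-state error:

$$\mathrm{mse}=\max_i\limsup_{t\to\infty}\mathbf E\big[(x_i(t)-x_i^*)^2\big],\qquad \mathrm{err}=\limsup_{t\to\infty}\mathbf E\big[\|x(t)-x^*\|_\infty\big].$$

A *zealot* is an agent with $\alpha_i=1$ and $s_i\in\{0,1\}$. A rule is *sincere* if every zealot always expresses $s_i$, which is her dominant strategy.

A single $S$-state machine can estimate the bias of a coin with mean squared error $\Theta(1/S)$ [Sam73, LR86]. In a network, the inputs of each machine are the fluctuating outputs of other machines. These errors return through cycles, and only self-confidence damps them. Indeed, a direct adaptation of the classical coin estimator has essentially the largest possible variance when $\rho S\ll1$ (Remark 1).

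**Question.** *Can a fixed amount of memory guarantee small error on every instance? If so, how much is needed?*

### 1.3 Our Results and Techniques

We show that every network is almost as easy as one coin. The state in our rule is just the expressed opinion, which lies on the grid $\{0,\frac1m,\dots,1\}$.

---

**Algorithm 1** The step rule for agent $i$, with $m+1$ states

1. Start at a grid point nearest to $s_i$.
2. In each round, hear an opinion $y$. Set $z=s_i$ with probability $\alpha_i$, and $z=y$ otherwise.
3. With probability $|z-x_i|$, move $x_i$ one grid step towards $z$. Otherwise keep $x_i$.

---

The step rule is sincere and uses no information about the network. Our main result, proved in Section 3, is that its fluctuations never exceed those of a binomial.

**Theorem 1.** *Run the step rule on any instance, from any initial opinions on the grid. For every agent $i$, round $t$ and convex function $\varphi$,*

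$$\mathbf E\,\varphi\big(m\,x_i(t)\big)\le\mathbf E\,\varphi\big(\mathrm{Bin}(m,\mathbf E\,x_i(t))\big).$$

*Moreover, $\mathrm{mse}\le\frac1{4m}$ and $\mathrm{err}\le\sqrt{\frac{\ln(2n)}{2m}}$, and for every $t$,*

$$\mathbf E\big[\|x(t)-x^*\|_\infty\big]\le\sqrt{\frac{\ln (2n)}{2m}}+e^{-\rho t/m}.$$

The steady-state bounds involve neither $\rho$ nor any spectral property of $P$.

The idea of the proof is to write an opinion in unary, as $m$ bits. If each bit followed its own voter model, the sum would be binomial in the steady state, but an agent would need $2^m$ states. The step rule is what results when every agent sorts her bits after each update, so that only their sum matters. We find a functional of the whole network that sorting can only decrease. The same argument shows that rounding errors do not accumulate in any averaging iteration with unbiased random rounding (Theorem 6).

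A finite-state agent with $\alpha_i<1$ cannot have vanishing regret, but the step rule has the smallest possible order. Let $\mathrm{Reg}_T=\sum_{t<T}C_i^t(x_i(t))-\min_{u\in[0,1]}\sum_{t<T}C_i^t(u)$.

**Theorem 2.** *Against any adaptively chosen sequence of heard opinions, the step rule satisfies*

$$\mathbf E[\mathrm{Reg}_T]\le T/m+m+\sqrt T.$$

*For every $S$-state machine there is an i.i.d. sequence of heard opinions on which*

$$\liminf_{T\to\infty}\frac{\mathbf E[\mathrm{Reg}_T]}{T}\ge(1-\alpha_i)^2\,\frac{1-o(1)}{6S},$$

*where $o(1)$ tends to zero as $S\to\infty$.*

Section 5 gives lower bounds on the error. They allow hidden states, and they allow messages to be encoded in opinions.

**Theorem 3.** *For every $\gamma\in(0,1)$ and all sufficiently large $S$, every $S$-state rule that is not graph aware has $\mathrm{mse}\ge\frac{1-\gamma}{6S}$ on some directed instance, from some initial states.*

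For the maximum error we use undirected instances. Let $I(n,\alpha,h)$ be the complete bipartite graph with $d=\lfloor n/2\rfloor$ zealots on one side, $h$ of whom have opinion 1. The other side has $n-d$ *listeners*, with self-confidence $\alpha<1$ and intrinsic opinion 0.

**Theorem 4.** *For every $\gamma\in(0,1)$ there are $\varepsilon_0>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $n^{-1/5}\le\varepsilon\le\varepsilon_0$. If a sincere $S$-state rule, possibly graph aware, has $\mathrm{err}\le(1-\alpha)\varepsilon$ on $I(n,\alpha,h)$ for all $h$, then*

$$S\ge(1-\gamma)\frac{\ln n}{6\varepsilon^2}.$$

Thus the step rule is asymptotically within a factor $3/2$ of the optimal number of states in the setting of Theorem 3. Taking $\alpha=0$, it is within a factor 3 in the setting of Theorem 4. These gaps are less than one bit and two bits, respectively. We do not determine the exact constants.

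Finally, Section 6 shows that sincerity is essential in Theorem 4.

**Theorem 5.** *For all $n\ge m\ge2$ and $\rho_0>0$ there is a graph aware rule with $O(m)$ states, not sincere, such that*

$$\mathrm{err}\le\frac3m+\sqrt{\frac{\ln(2n)}{2n}}$$

*on every connected undirected unweighted instance with $n$ agents and $\rho\ge\rho_0$. The constant in $O(m)$ is absolute.*

On connected undirected unweighted graphs with $\rho\ge1/2$, in the range of Theorem 4, the optimal number of states is therefore $\Theta(\log n/\varepsilon^2)$ for sincere rules and $\Theta(1/\varepsilon)$ for arbitrary graph aware rules. This is a price of rationality in memory. It does not decide the claim about convergence time in [FKKS18].

### 1.4 Related Work

Randomized versions of FJ dynamics appear in [FRTI13, FPS16, FKKS18]. Persistent fluctuations in networks with stubborn agents are studied in [ACFO13]. For $m=1$, the step rule is a voter model with stubborn agents, as in [YOA+13]. One-step moves also occur in discrete incremental voting [CRS23], where the probability of moving does not scale with the distance. Averaging with random rounding is studied in [ACR08], and the role of memory in spreading a correct opinion in [BCK+23].

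The closest work concerns a single machine; see the survey [BOS24]. When $\alpha_i=0$ and the inputs are independent bits, the step rule is Samaniego's estimator [Sam73]. Its stationary law is binomial, so the comparison in Theorem 1 is tight. Leighton and Rivest [LR86] proved an $\Omega(1/S)$ lower bound using the Markov chain tree theorem, and deterministic machines attain the same order [BOS21]. The regret of finite-state predictors under square loss is studied in [DF11].

Our lower bounds combine the tree representation of [LR86] with the reduction to a coin in [FKKS18]. We extract from it the constant $1/6$ and a tail bound. Lemma 4 uses the compression method of extremal set theory; a special case of it is the Jurkat–Ryser lower bound for permanents [JR66]. The regret calculation follows [Zin03], and Section 6 adapts the simulation of counter machines by population protocols [AAD+06].

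## 2 Preliminaries

### 2.1 Notation

We write $[h]=\{1,\dots,h\}$, with $[0]=\emptyset$. For a vector $k$ and a tuple of agents $\mathbf i=(i_1,\dots,i_m)$, possibly with repetitions, we write $k_{\mathbf i}=(k_{i_1},\dots,k_{i_m})$.

### 2.2 Sums of Bernoulli Variables

For a convex function $\varphi$ on $\{0,\dots,m\}$, let

$$\Phi(q_1,\dots,q_m)=\mathbf E\,\varphi(B_1+\dots+B_m),$$

where the $B_r$ are independent Bernoulli variables with means $q_r$. The function $\Phi$ is symmetric, and affine in each argument.

**Lemma 1** (Hoeffding [Hoe56]). *Replacing any collection of arguments of $\Phi$ by their average does not decrease $\Phi$.*

Hoeffding states this for all the arguments at once. The form above follows by conditioning on the remaining variables.

### 2.3 Estimating a Coin with Finite Memory

An *estimator* is a machine with transition matrices $Q_0,Q_1$, an initial state, and a real output $v(a)$ for each state $a$. On independent bits of mean $p$, it is a Markov chain with matrix $Q(p)=(1-p)Q_0+pQ_1$. Let $\pi_p$ be its long-run average law, and let

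$$\mathcal R(p)=\sum_a\pi_p(a)\,(v(a)-p)^2 .$$

**Lemma 2** (Markov chain tree theorem [LR86]). *Consider a finite Markov chain with $c$ closed communicating classes. Consider the spanning forests of its states that have $c$ trees, each directed towards its root. Weight a forest by the product of the transition probabilities of its edges. Starting from $a_0$, the long-run average probability of $a$ is the fraction of the total weight carried by forests in which $a$ is the root of the tree containing $a_0$.*

**Lemma 3** (van Trees inequality [GL95]). *Let $\mathcal I(p)$ be the Fisher information of a smooth family $\pi_p$ with fixed finite support. Let $w$ be a smooth density, compactly supported in $(0,1)$, with $\mathcal I_w=\int (w')^2/w<\infty$. Then*

$$\int\mathcal R(p)w(p)\,dp\ge\Big(\int\mathcal I(p)w(p)\,dp+\mathcal I_w\Big)^{-1}.$$

## 3 Convergence of the Step Rule

We prove a more general statement. Let $W(0),W(1),\dots$ be fixed row-stochastic matrices on a finite set of agents. Each agent has a *level* $k_i(t)\in\{0,\dots,m\}$, and $k(0)$ is fixed. In each round, all agents perform one of the following two updates, with independent randomness.

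- **Step update.** Agent $i$ draws a target $T_i$ from row $i$ of $W(t)$. With probability $|k_{T_i}-k_i|/m$, she moves one level towards $k_{T_i}$.
- **Rounding update.** Agent $i$ rounds $(W(t)k)_i$ to its floor or its ceiling at random, preserving the mean.

**Theorem 6.** *Under either update, for every $i$, $t$ and convex $\varphi$,*

$$\mathbf E\,\varphi(k_i(t))\le\mathbf E\,\varphi\big(\mathrm{Bin}(m,\mu_i(t))\big),\qquad\text{where }\mu(t)=\mathbf E\,k(t)/m .$$

We strengthen this statement about one agent to a statement about $m$-tuples of agents, which can be proved by induction. Fix $\varphi$, and let $\sigma$ be a uniformly random permutation of $[m]$. For sets $A_1,\dots,A_m\subseteq[m]$ and levels $h_1,\dots,h_m$, define

$$H(A_1,\dots,A_m)=\mathbf E_\sigma\,\varphi\big(|\{r:\sigma(r)\in A_r\}|\big),\qquad F(h_1,\dots,h_m)=H([h_1],\dots,[h_m]).$$

Note that $F(h,\dots,h)=\varphi(h)$.

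**Lemma 4** (Sorting). *For all $A_1,\dots,A_m\subseteq[m]$, we have $F(|A_1|,\dots,|A_m|)\le H(A_1,\dots,A_m)$.*

*Proof.* Fix $l<l'$. In every $A_r$ that contains $l'$ but not $l$, replace $l'$ by $l$. We show that this compression does not increase $H$.

Pair each $\sigma$ with the permutation obtained by exchanging the values $l$ and $l'$. Put $a=\sigma^{-1}(l)$ and $b=\sigma^{-1}(l')$. The indices other than $a,b$ contribute the same number $N$ to the count for both permutations, before and after the compression. The two counts are $N+X$ and $N+Y$, where

$$X=\mathbf 1[l\in A_a]+\mathbf 1[l'\in A_b],\qquad Y=\mathbf 1[l'\in A_a]+\mathbf 1[l\in A_b].$$

The compression preserves $X+Y$. With $e_r=\mathbf 1[l\in A_r]-\mathbf 1[l'\in A_r]$, we have $X-Y=e_a-e_b$. The compression replaces each $e_r$ by $|e_r|$, so $|X-Y|$ does not increase. By convexity, neither does $\varphi(N+X)+\varphi(N+Y)$.

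Every compression that changes some set decreases $\sum_r\sum_{l\in A_r}l$. After finitely many compressions, each $A_r$ has therefore become $[\,|A_r|\,]$. ∎

The next lemma is needed only for the rounding update.

**Lemma 5.** *For every tuple $\mathbf i$, the function $k\mapsto F(k_{\mathbf i})$ is convex in each coordinate $k_i$.*

*Proof.* Fix the other coordinates and $1\le h\le m-1$. For a given $\sigma$, let $N$ be the count when $k_i=h-1$. Let $X=\mathbf 1[i_{\sigma^{-1}(h)}=i]$ and $Y=\mathbf 1[i_{\sigma^{-1}(h+1)}=i]$. The counts for $k_i=h$ and $k_i=h+1$ are $N+X$ and $N+X+Y$. By convexity,

$$\varphi(N)+\varphi(N+X+Y)\ge\varphi(N+X)+\varphi(N+Y).$$

Here $N+Y$ is the count when every occurrence of $i$ uses the set $[h-1]\cup\{h+1\}$, which has size $h$. By Lemma 4, $\mathbf E_\sigma\varphi(N+Y)$ is at least the value of $F(k_{\mathbf i})$ at $k_i=h$. Averaging the display over $\sigma$ proves the claim. ∎

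*Proof of Theorem 6.* We prove by induction on $t$ that

$$\mathbf E\,F(k_{\mathbf i}(t))\le\Phi(\mu_{\mathbf i}(t))\qquad\text{for every tuple }\mathbf i. \tag{2}$$

The theorem is the case $\mathbf i=(i,\dots,i)$.

For $t=0$, let $A_1,\dots,A_m$ be independent, with $A_r$ a uniformly random subset of $[m]$ of size $k_{i_r}(0)$. For each fixed $\sigma$, the events $\sigma(r)\in A_r$ are independent and have probabilities $\mu_{i_r}(0)$. Hence $\mathbf E\,H(A_1,\dots,A_m)=\Phi(\mu_{\mathbf i}(0))$, and Lemma 4 gives (2).

Assume (2) at time $t$, and abbreviate $k=k(t)$, $\mu=\mu(t)$ and $W=W(t)$. The permutation $\sigma$ is independent of the process.

*The step update.* Let each agent $i$ draw her target $T_i$ and an independent uniform $L_i\in[m]$. Let $A_i$ agree with $[k_i]$ outside $L_i$, and contain $L_i$ exactly when $L_i\le k_{T_i}$. Then $k_i(t+1)=|A_i|$ realizes the step update. In particular,

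$$\mu(t+1)=\mu+\tfrac1m(W\mu-\mu).$$

Put $R_i=\sigma^{-1}(L_i)$, and define a random tuple $\mathbf j$ by

$$j_r=\begin{cases}T_{i_r}&\text{if }R_{i_r}=r,\\ i_r&\text{otherwise.}\end{cases}$$

Then $\sigma(r)\in A_{i_r}$ if and only if $\sigma(r)\le k_{j_r}$. Given $(\sigma,k)$, the variables $R_i$ and $T_i$ are all independent, with $R_i$ uniform and $T_i$ distributed as row $i$ of $W$. So $\mathbf j$ is independent of $(\sigma,k)$. Lemma 4 and the induction hypothesis give

$$\mathbf E\,F(k_{\mathbf i}(t+1))\le\mathbf E\,\varphi\big(|\{r:\sigma(r)\le k_{j_r}\}|\big)=\mathbf E\,F(k_{\mathbf j})\le\mathbf E\,\Phi(\mu_{\mathbf j}). \tag{3}$$

Group the positions of $\mathbf i$ into blocks according to the agent they contain. Different blocks of $\mathbf j$ are independent. Suppose the block of agent $i$ has $c$ positions. The corresponding arguments of $\Phi$ all equal $\mu_i$, except that with probability $c/m$ one of them is replaced by $\mu_{T_i}$. By symmetry and affinity, averaging over $(R_i,T_i)$ amounts to using the arguments

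$$\Big(\mu_i+\tfrac cm\big((W\mu)_i-\mu_i\big),\ \mu_i,\ \dots,\ \mu_i\Big).$$

These lie in $[0,1]$, and their average is $\mu_i(t+1)$. Applying Lemma 1 to one block after another yields $\mathbf E\,\Phi(\mu_{\mathbf j})\le\Phi(\mu_{\mathbf i}(t+1))$, as required.

*The rounding update.* For each agent $i$ and each $l\in[m]$, draw $T_{i,l}$ independently from row $i$ of $W$. Put $A_i=\{l:l\le k_{T_{i,l}}\}$. Given $k$, the sizes $|A_i|$ are independent integers with means $(Wk)_i$.

For a convex function on the integers, its expectation under random rounding of $(Wk)_i$ equals its piecewise linear interpolation at $(Wk)_i$. By Jensen's inequality, this is at most its expectation at $|A_i|$. By Lemma 5, we can therefore replace $k_i(t+1)$ by $|A_i|$, one agent at a time, without decreasing $\mathbf E\,F(k_{\mathbf i}(t+1))$.

Now set $j_r=T_{i_r,\sigma(r)}$. The values $\sigma(r)$ are distinct. So, given $(\sigma,k)$, the $j_r$ are independent and $j_r$ is distributed as row $i_r$ of $W$. Thus (3) holds again. By affinity, its right side equals $\Phi((W\mu)_{\mathbf i})=\Phi(\mu_{\mathbf i}(t+1))$. ∎

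*Proof of Theorem 1.* For each level, add an auxiliary agent who starts at that level and always targets herself. Let real agent $i$ target real agent $j$ with probability $(1-\alpha_i)P_{ij}$. Split her remaining probability $\alpha_i$ between the auxiliary agents at $\lfloor ms_i\rfloor$ and $\lceil ms_i\rceil$, in the proportions that give mean $ms_i$.

No level lies strictly between these two. Targeting them therefore produces a step towards $s_i$ with probability $|s_i-x_i|$. Hence $k=mx$ follows the step update, and Theorem 6 gives the first claim.

Write $\mu(t)=\mathbf E\,x(t)$. Taking $\varphi$ quadratic gives $\mathrm{Var}(x_i(t))\le1/(4m)$. Taking $\varphi$ exponential and using Hoeffding's bound for the binomial gives

$$\mathbf E\,e^{\lambda(x_i(t)-\mu_i(t))}\le e^{\lambda^2/(8m)}\qquad\text{for all real }\lambda.$$

By Jensen's inequality and a sum over the $2n$ choices of agent and sign,

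$$\mathbf E\|x(t)-\mu(t)\|_\infty\le\inf_{\lambda>0}\Big(\frac{\ln(2n)}\lambda+\frac\lambda{8m}\Big)=\sqrt{\frac{\ln(2n)}{2m}}.$$

Finally, let $B=\mathrm{diag}(1-\alpha)P$. By (1),

$$\mu(t+1)-x^*=\Big(\big(1-\tfrac1m\big)\mathrm{Id}+\tfrac1mB\Big)(\mu(t)-x^*).$$

By the reachability assumption, $B$ has spectral radius less than 1, so $\mu(t)\to x^*$. The row sums of $B$ are at most $1-\rho$, so $\|\mu(t)-x^*\|_\infty\le(1-\rho/m)^t$. The remaining claims follow. ∎

**Remark 1.** The choice of rule matters. Suppose instead that the agent draws independent bits with means $z$ and $x_i$, adds the first to her level, and subtracts the second. This rule has the same mean dynamics as the step rule, and it coincides with the step rule when $z\in\{0,1\}$.

Take two agents who hear each other, with $s_i=1/2$ and $\alpha_i=\rho$. Let $e=(x_1+x_2-1)/2$. In one round, $e$ has conditional mean $(1-\rho/m)e$ and conditional variance at least $\frac1{4m^2}\sum_ix_i(1-x_i)$. Since $e^2\le1/4$, stationarity forces $\sum_i\mathbf E[x_i(1-x_i)]\le2\rho m$. Some agent therefore has mean squared error at least $1/4-\rho m$.

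## 4 The Step Rule Has Optimal Regret

*Proof of Theorem 2.* Drop the index $i$. Let $y_t$ be the opinion heard in round $t$, and let $b_t=\alpha s+(1-\alpha)y_t$. Up to a term independent of $x$, the cost is $C^t(x)=(x-b_t)^2$.

Write $x_{t+1}=x_t+\xi_t/m$, with $\xi_t\in\{-1,0,1\}$. Given the past and $y_t$, the mean of $\xi_t$ is $b_t-x_t$. So $\zeta_t=\xi_t-(b_t-x_t)$ is a martingale difference with variance at most 1. For every $u\in[0,1]$,

$$\begin{aligned}C^t(x_t)-C^t(u)&\le2(x_t-b_t)(x_t-u)\\&=m\big[(x_t-u)^2-(x_{t+1}-u)^2\big]+\frac{\xi_t^2}m+2\zeta_t(x_t-u).\end{aligned}$$

Summing over $t$ and maximizing over $u$ gives

$$\mathrm{Reg}_T\le m+\frac Tm+2\sum_{t<T}\zeta_t\big(x_t-\tfrac12\big)+\Big|\sum_{t<T}\zeta_t\Big|.$$

The first sum has mean zero, and the last term has mean at most $\sqrt T$. This proves the upper bound.

For the lower bound, we may assume $\alpha<1$. Let the $y_t$ be independent bits of mean $p$, and compare with $u=\alpha s+(1-\alpha)p$. Then $\mathbf E[C^t(x_t)-C^t(u)]=\mathbf E(x_t-u)^2$. The long-run average of this quantity is $(1-\alpha)^2\mathcal R(p)$, for the estimator with output $(x_t-\alpha s)/(1-\alpha)$. Lemma 7 below completes the proof. ∎

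## 5 Lower Bounds for Finite-State Dynamics

The $S$ states of an estimator give it a fixed budget of information, which must be shared among all values of $p$. We write $\theta(p)=\ln\frac p{1-p}$, and we discard states whose long-run probability is identically zero.

**Lemma 6.** *For an estimator with at most $S$ states and $p\in(0,1)$,*

$$\pi_p(a)=\exp\big(\psi_a(\theta)-\psi(\theta)\big),\qquad\theta=\theta(p),$$

*where $\psi$ and all $\psi_a$ are smooth convex functions with derivatives in $[0,S]$. In particular, $\int_{\mathbb R}\psi''\le S$.*

*Proof.* The number $c$ of closed classes of $Q(p)$ is the same for all $p\in(0,1)$. All forests in Lemma 2 therefore have the same number of edges, which is less than $S$. Since $Q(p)=(1-p)(Q_0+e^\theta Q_1)$, the powers of $1-p$ cancel. What remains is a ratio of polynomials in $e^\theta$, with nonnegative coefficients and degree less than $S$. The logarithm of such a polynomial is convex in $\theta$, with derivative in $[0,S]$. ∎

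**Lemma 7.** *Every estimator with at most $S$ states has $\sup_{p\in(0,1)}\mathcal R(p)\ge\frac{1-o(1)}{6S}$, where $o(1)$ depends only on $S$.*

*Proof.* In the parameter $\theta$, the Fisher information equals $\psi''-\sum_a\pi_p(a)\psi_a''$, which is at most $\psi''$. Since $\theta'(p)=1/(p(1-p))$, we get

$$\int_0^1p(1-p)\,\mathcal I(p)\,dp\le\int_{\mathbb R}\psi''\le S.$$

Fix $\gamma>0$. As $6p(1-p)$ integrates to 1, there is a density $w$ as in Lemma 3 with $w\le(6+\gamma)p(1-p)$. Hence $\sup_p\mathcal R(p)\ge1/((6+\gamma)S+\mathcal I_w)$, where $\mathcal I_w$ depends only on $\gamma$. ∎

**Lemma 8.** *Let $0<\delta\le1/36$ and $\eta=\sqrt\delta$. For every estimator with at most $S$ states there is $p\in[\eta/2,1-\eta/2]$ such that*

$$\pi_p\big(\{a:|v(a)-p|\ge\delta\}\big)\ge\frac14\exp\Big(-\frac{6\delta^2S}{1-2\eta}\Big).$$

*Proof.* For $q\in[\eta,1-\eta]$, put $\theta_\pm=\theta(q\pm\delta)$ and

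$$D(q)=\psi(\theta_-)+\psi(\theta_+)-2\psi\Big(\frac{\theta_-+\theta_+}2\Big)=\int_{\theta_-}^{\theta_+}\min(\theta-\theta_-,\theta_+-\theta)\,\psi''(\theta)\,d\theta .$$

If $|u-q|\le\delta$, then $u(1-u)\ge(1-\eta)q(1-q)$. So at $\theta=\theta(u)$ the minimum in the integrand is at most

$$\frac{\delta-|u-q|}{(1-\eta)\,q(1-q)}.$$

Multiply by $q(1-q)$, integrate over $q$, and exchange the integrals. This gives

$$\int_\eta^{1-\eta}q(1-q)D(q)\,dq\le\frac{\delta^2S}{1-\eta}.$$

We have $\int_\eta^{1-\eta}q(1-q)\,dq\ge\frac16-\eta^2\ge\frac{1-\eta}6$. Hence some $q$ satisfies $D(q)\le6\delta^2S/(1-2\eta)$.

Fix this $q$, and write $\pi_\pm=\pi_{q\pm\delta}$. Convexity of each $\psi_a$ gives $\sum_a\sqrt{\pi_-(a)\pi_+(a)}\ge e^{-D(q)/2}$. By Cauchy–Schwarz,

$$\sum_a\min(\pi_-(a),\pi_+(a))\ge\tfrac12e^{-D(q)}.$$

Every output is at distance at least $\delta$ from one of $q-\delta$ and $q+\delta$. So the two error probabilities sum to at least $\frac12e^{-D(q)}$, and one of these two points is the required $p$. ∎

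### 5.1 Proof of Theorem 3

A zealot with opinion $b\in\{0,1\}$ who meets only herself follows an autonomous Markov chain. Let $\nu_b$ be a stationary law of this chain. Consider a center agent with $\alpha=s=0$. Let $\bar Q_b$ be her transition matrix, averaged over the opinion of a zealot whose state has law $\nu_b$.

Restrict her machine to a closed communicating class $\mathcal C$ of $(\bar Q_0+\bar Q_1)/2$. This gives an estimator with at most $S$ states. For $p\in(0,1)$, its matrix $\bar Q(p)$ has a unique stationary law $\pi_p$. By Lemma 7 and continuity, for large $S$ some rational $p\in(0,1)$ has $\mathcal R(p)>(1-\gamma)/(6S)$.

Let the center meet a uniformly random one of $d$ such zealots, $pd$ of whom have opinion 1. Her equilibrium opinion is $p$. Start the zealots independently from their laws $\nu_b$, and start the center in $\mathcal C$. She never leaves $\mathcal C$, because the zealots stay in the supports of their stationary laws.

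At any time, consider the empirical distribution of the zealots over the $2S$ pairs (intrinsic opinion, state). By independence and Cauchy–Schwarz, its expected $\ell_1$ distance from its mean is at most $\sqrt{2S/d}$. The law $\lambda_t$ of the center's state therefore satisfies

$$\|\lambda_{t+1}-\lambda_t\bar Q(p)\|_1\le\sqrt{2S/d}.$$

The whole system is a finite Markov chain, so the long-run average $\lambda$ of the $\lambda_t$ exists. It satisfies $\|\lambda-\lambda\bar Q(p)\|_1\le\sqrt{2S/d}$. By compactness and uniqueness of $\pi_p$, we have $\lambda\to\pi_p$ as $d\to\infty$.

For large $d$, the center's long-run average squared error thus exceeds $(1-\gamma)/(6S)$. This error is an average over the initial states, so the same bound holds for some fixed initial states. ∎

### 5.2 Proof of Theorem 4

Suppose that $S<(1-\gamma)\ln n/(6\varepsilon^2)$, so that $S\le n^{2/5}\ln n$. All listeners use the same machine, and this machine does not depend on $h$. By sincerity, they hear independent bits of mean $h/d$. Their equilibrium opinion is $(1-\alpha)h/d$. Dividing their opinions by $1-\alpha$ turns the machine into an estimator.

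Apply Lemma 8 with $\delta=(1+\gamma/4)\varepsilon$. We have $(1+\gamma/4)^2(1-\gamma)\le1-\gamma/2$. So, for small enough $\varepsilon_0$, there is a $p$ for which the set $\mathcal B=\{a:|v(a)-p|\ge\delta\}$ satisfies

$$\pi_p(\mathcal B)\ge\tfrac14n^{-1+\gamma/4}.$$

Choose $h$ with $|h/d-p|\le1/d$. Both $p$ and $1-p$ are at least $n^{-1/10}/2$, so $|\theta(h/d)-\theta(p)|=O(n^{-9/10})$. By Lemma 6, each $\ln\pi_p(a)$ is $S$-Lipschitz in $\theta$. Hence, for large $n$,

$$\pi_{h/d}(\mathcal B)\ge\tfrac18n^{-1+\gamma/4}.$$

The upper limit over $t$ of the probability that a given listener is in $\mathcal B$ is at least this long-run average. There are at least $n/2$ listeners, and they are independent and identically distributed. Therefore

$$\mathrm{err}\ge(1-\alpha)\Big(\delta-\frac1d\Big)\Big(1-e^{-n^{\gamma/4}/16}\Big)>(1-\alpha)\varepsilon$$

for large $n$, a contradiction. ∎

## 6 A Graph Aware Rule with Fewer States

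If every agent is willing to relay messages, the network can pool its memory and compute the equilibrium opinions one at a time. The resulting rule is slow, and we include it to establish the separation.

We first describe an ideal machine. It has a shared control variable with a constant number of values. Each agent has a constant number of flag bits and a register in $\{0,\dots,m\}$. Each control value either halts the machine or specifies one of two instructions.

- **Select.** Some agent whose flags satisfy a given condition acts. If there is none, some agent reports this by changing the control variable.
- **Neighbor.** A uniformly random neighbor of the unique agent carrying the token flag acts.

An acting agent may change her own flags, her register and the control variable. She may do so at random, using her own $\alpha_i$ and $s_i$.

**Lemma 9.** *Suppose that a program executes at most $\Lambda$ instructions in expectation, however the choices in Select are made. For every $\beta>0$ there is a graph aware rule with $O(m)$ states that, on connected undirected unweighted graphs with $n$ agents, simulates the program to completion except with probability $\beta$.*

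*Proof.* Each agent also stores a copy of the control variable and a stamp modulo 3. Her opinion encodes her whole state. Call a configuration *settled* if all stamps and copies agree, as they do initially.

An agent who meets someone whose stamp is one ahead of hers copies that stamp and control value. An agent who meets someone with the same stamp may *fire*, which means that she performs the current instruction and increments her stamp. For a small $\tau>0$, she fires with the following probability.

- Under Select, it is $\tau$ if she satisfies the condition. Otherwise it is $\tau^2$, and she reports that nobody does.
- Under Neighbor, it is $\tau d_i/n$ if the agent she meets carries the token, where $d_i$ is her own degree. Otherwise it is zero.
- After halting, it is zero.

Start from a settled configuration, and consider the first round in which someone fires. The probability that two agents fire in that round is at most $n\tau$. The probability of a false report is at most $n\tau^2/\tau=n\tau$. Under Neighbor, each neighbor of the token holder fires independently with probability $\tau/n$ per round, so a sole firing agent is a uniformly random neighbor.

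The new stamp then spreads. Until the configuration is settled or someone else fires, each round informs a new agent with probability at least $1/n$. Each round has a firing with probability at most $n\tau$. So the probability of a further firing before the configuration is settled is at most $n^3\tau$.

Each instruction thus goes wrong with conditional probability at most $3n^3\tau$. Couple the rule with the ideal machine until the first such error. The total failure probability is at most $3n^3\tau\Lambda$, which is at most $\beta$ for small enough $\tau$. ∎

*Proof of Theorem 5.* One flag bit per agent implements a counter with range $\{0,\dots,n\}$, whose value is the number of flagged agents. Select can increment it, decrement it, and test whether it is empty or full. With scratch counters, we can also repeat an operation $n$ times, or as many times as the value of a counter. To move the token, Neighbor marks its next holder, and two Select instructions transfer it.

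All registers start at $m$. The program processes each agent $i$ in turn, using flags to mark the current agent and the finished agents.

1. Set a counter $K$ to zero, and repeat the following $n$ times. Place the token on $i$. At agent $j$, the token stops with probability $\alpha_j$, and otherwise moves to a uniformly random neighbor. When it stops at $j$, increment $K$ with probability $s_j$ and remove the token.
2. Count the register of $i$ down to zero, thereby loading $m$ into an empty counter $M$. This is possible because $m\le n$.
3. Set a counter $U$ to zero. Using two nested loops, increment $U$ a total of $MK$ times. Whenever $U$ reaches $n$, reset it and increment the register of $i$.

The expected number of instructions is bounded in terms of $n$ and $\rho_0$ alone. The probabilities that a walk increments $K$, indexed by its starting agent, satisfy (1). Hence $K\sim\mathrm{Bin}(n,x_i^*)$, and the final register of $i$ is $\lfloor mK/n\rfloor$. As in Section 3, the expected maximum of $|K/n-x_i^*|$ over all agents is at most $\sqrt{\ln(2n)/(2n)}$.

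Apply Lemma 9 with $\beta=1/m$. Index the part of the state outside the register by $c\in\{0,\dots,C-1\}$, where $C$ is an absolute constant. An agent with register $k$ expresses $(k+c/C)/(m+1)$. This opinion determines her state, and it is within $1/m$ of $k/m$. The encoding, the floor and the failure probability each add at most $1/m$ to the expected error. ∎

For large $n$ and $\varepsilon\ge n^{-1/5}$, taking $m=\lceil6/\varepsilon\rceil$ gives $\mathrm{err}\le\varepsilon$ with $O(1/\varepsilon)$ states. This order is optimal for every rule. On $I(n,1/2,h)$ a listener can express only $S$ opinions, and each is within $\varepsilon$ of at most $4\varepsilon d+1$ of her $d+1$ possible equilibrium opinions.
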